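# The decay rate of the compact correction in quasi-Toeplitz Lyapunov and Stein equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a linear matrix equation with semi-infinite quasi-Toeplitz data is a Toeplitz matrix plus a compact correction. We ask how fast the singular values of this correction decay. We work in a class of data that contains all banded or rational Toeplitz matrices with finitely supported corrections.

For stable Lyapunov and Stein equations with a generic right-hand side, the $n$-th root of the $n$-th singular value converges to $\exp(-2/\operatorname{cap}K)$. Here cap is the Green capacity, and $K$ is the part of the unit disc that the symbol of the coefficient maps outside the stability region. Normality is not required. For Sylvester equations we obtain upper bounds.

For positive banded symbols, we express the capacity through the total variation of the logarithm of the symbol, up to a term proportional to the bandwidth $d$. On a family of such problems, in the ill-conditioned limit, block rational Krylov spaces of the coefficient are $d$ times larger than necessary for any choice of poles, whereas rational Krylov spaces of the shift are asymptotically optimal.

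## 1. Introduction

This paper deals with the Lyapunov, Stein and Sylvester equations

$$
AX+XA^*+C=0,\qquad X-AXA^*+C=0,\qquad AX+XB^*+C=0. \tag{1}
$$

The data are semi-infinite quasi-Toeplitz matrices: $A=T(a)+E_a$, with $T(a)$ Toeplitz and $E_a$ compact, and similarly for $B$ and $C$. Robol [15] writes the solution as $X=T(x)+E_x$. The symbol $x$ is explicit. The correction $E_x$ solves an equation of the same form with a compact right-hand side $\hat C$, and is approximated by ADI or by a rational Krylov method.

The cost of storing $E_x$ depends on the decay of its singular values $s_n(E_x)$. The usual estimates involve the spectrum of $A$ and the rank of $\hat C$. That rank grows with the bandwidths and with the corrections in the data, and it may be infinite. It is natural to ask what the true rate is, and whether the methods of [15] attain it.

We answer these questions for data in a class $\mathcal Q$ defined in Section 2.2. Consider the Lyapunov equation, with the spectrum of $A$ in the open right half-plane. For generic $C$ we prove in Theorem 3.5 that

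$$
\lim_{n\to\infty}s_n(E_x)^{1/n}=\exp\Big(-\frac{2}{\operatorname{cap}K_a}\Big),\qquad K_a=\overline{\{|z|<1:\ \operatorname{Re}a(z)<0\}}. \tag{2}
$$

Generic means that the exceptions have Hausdorff dimension zero on every complex line in an explicit direction. For the Stein equation, with spectral radius less than one, the condition $\operatorname{Re}a<0$ becomes $|a|>1$. Thus the generic rate is determined by the symbol *inside* the disc. It does not depend on $E_a$ or on the rank of $\hat C$.

If $a$ is a Laurent polynomial of degree $d$ that is positive on the unit circle, (2) says that the rank needed for accuracy $\varepsilon$ is asymptotic to

$$
\Big(\frac{\operatorname{Var}(\log a)}{2\pi^2}+\nu\Big)\log\frac1\varepsilon\qquad\text{for some }0\le\nu\le\frac d4 .
$$

With $\nu=d/2$ this is an upper bound for all positive definite $A,B\in\mathcal Q$, where $A$ has symbol $a$, and for every $C\in\mathcal Q$ (Theorem 3.8). Section 4 describes the consequences for projection methods.

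### 1.1. Related work

Suppose that $A$ is Hermitian with spectrum in $[\alpha,\beta]\subset(0,\infty)$, and that $\hat C$ has rank $r$. For the Lyapunov equation, the bound of Beckermann and Townsend [3], which builds on work of Penzl and Sabino, reads

$$
s_{rk+1}(E_x)\le4Z^k s_1(E_x),\qquad Z\le \exp\Big(-\frac{\pi^2}{\log(4\beta/\alpha)}\Big). \tag{3}
$$

Here $Z$ is the limit of the $k$-th roots of the Zolotarev numbers of $\pm[\alpha,\beta]$. This approach has been extended to right-hand sides of high rank [19], to quasiseparable data [11], and to nonnormal coefficients through dilations [6]. These results are upper bounds, and Baker, Embree and Sabino [1] showed that bounds of this kind can be very pessimistic for nonnormal matrices. We know of no earlier formula for the exact rate that covers general banded Toeplitz coefficients, even Hermitian ones.

Green capacity is known to govern the widths of classes of analytic functions (Widom [20], Fisher and Micchelli [8]) and the singular values of embedding and composition operators (Parfenov [12], Li, Queffélec and Rodríguez-Piazza [10]). From that theory we borrow the use of Blaschke products, and Parfenov's idea of estimating products of singular values. What is new here is the two-sided comparison of $E_x$ with such an embedding, on a set read off from the symbol, together with its consequences.

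## 2. Matrix equations in the class $\mathcal Q$

### 2.1. Preliminaries and notation

Indices start from $0$. Norms and spectra refer to $\ell^2$ unless stated otherwise, and $\gamma$ denotes a constant that may change from line to line. We write $\mathbb D$ for the open unit disc, $\mathbb S^1$ for its boundary, and $\|f\|_V=\sup_V|f|$.

For $a(z)=\sum_j a_jz^j$ we set $a^*(z)=\overline{a(1/\bar z)}$ and

$$
T(a)=[a_{j-i}],\qquad H(a_+)=[a_{i+j+1}],\qquad H(a_-)=[a_{-i-j-1}].
$$

Then $T(a)^*=T(a^*)$, and by [4],

$$
T(a)T(b)=T(ab)-H(a_-)H(b_+),\qquad a(\mathbb S^1)\subseteq\sigma(T(a)+E)\ \text{ for compact }E. \tag{4}
$$

Let $\mathcal O$ be the set of functions holomorphic near $\overline{\mathbb D}$, and let $k_z=(1,z,z^2,\dots)^T$. For $f\in\mathcal O$ we have $T(f)T(a)=T(fa)$ and $T(f)k_z=f(z)k_z$. If

$$
\theta(z)=\prod_{j=1}^n\frac{z-\zeta_j}{1-\bar\zeta_jz},\qquad \zeta_j\in\mathbb D,
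$$

is a Blaschke product, then $T(\theta)^*$ is an isometry whose range has codimension $n$.

Put $G(z,\zeta)=\log|(1-\bar\zeta z)/(z-\zeta)|$. For a compact set $K\subset\mathbb D$, the number $1/\operatorname{cap}K$ is the minimum of $\iint G\,d\mu\,d\mu$ over probability measures on $K$. For Borel sets, cap is the supremum over compact subsets. It is monotone, subadditive, and continuous along decreasing sequences of compact sets. It vanishes exactly on polar sets, which include all countable sets. A compact polar set does not disconnect any domain.

If $\operatorname{cap}K>0$, let $\mu_K$ be the minimizing measure and let $u_K=\operatorname{cap}K\int G(\cdot,\zeta)\,d\mu_K(\zeta)$. *Fekete points* of $K$ are points that minimize $\sum_{i<j}G(\zeta_i,\zeta_j)$. The following facts are classical; see [17, Section II.5], [10, Lemma 3.14] and [13, Lemma 3.2].

**Lemma 2.1.** *Let $K\subset\mathbb D$ be compact with $\operatorname{cap}K>0$.*

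1. *The measure $\mu_K$ does not charge polar sets. The function $u_K$ is superharmonic, increases with $K$, satisfies $0<u_K\le1$, and equals $1$ in the interior of $K$.*
2. *The number $2\pi\operatorname{cap}K$ is the infimum of $\int_{\mathbb D}|\nabla u|^2$ over smooth functions, or equivalently continuous $W^{1,2}$ functions, with $u=0$ on $\mathbb S^1$ and $u\ge1$ on $K$. Only $u_K$ can attain it.*
3. *Every Blaschke product with zeros $\zeta_1,\dots,\zeta_n$ satisfies*
$$
\log\|\theta\|_K\ge\int\log|\theta|\,d\mu_K=-\frac{\sum_ju_K(\zeta_j)}{\operatorname{cap}K}\ge-\frac n{\operatorname{cap}K}.
$$
*If the zeros are Fekete points, then $\|\theta\|_K^{1/n}\to e^{-1/\operatorname{cap}K}$.*

### 2.2. Carriers and the class $\mathcal Q$

The next definition is modelled on the carrier of an analytic functional.

**Definition 2.2.** Let $K,K'\subset\mathbb D$ be nonempty compact sets. A bounded operator $M$ is *carried by* $(K,K')$ if, for all compact neighbourhoods $V,V'\subset\mathbb D$ of $K,K'$, there is a constant $\gamma$ with

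$$
\|T(f)MT(g)^*\|\le\gamma\|f\|_V\|g\|_{V'}\qquad(f,g\in\mathcal O).
$$

The class $\mathcal Q$ consists of the matrices $T(a)+E_a$ such that:

- $a$ extends holomorphically to the Riemann sphere minus a compact polar set disjoint from $\mathbb S^1$;
- $E_a$ is carried by $(S,S)$ for some compact polar set $S\subset\mathbb D$.

Taking $f=z^i$ and $g=z^j$ shows that a carried operator satisfies $|M_{ij}|\le\gamma r^{i+j}$ for some $r<1$. In particular it is compact.

Conversely, if $|M_{ij}|\le\gamma_rr^{i+j}$ for *every* $r>0$, then $M$ is carried by $(\{0\},\{0\})$. This follows from the Cauchy estimate $\|T(f)e_i\|\le(i+1)r^{-i}\max_{|z|\le r}|f|$, valid for $r<1$. Hence $\mathcal Q$ allows rational symbols, symbols holomorphic in $\mathbb C\setminus\{0\}$, and corrections that are finitely supported or decay superexponentially.

**Lemma 2.3.** *Let $V\subset\mathbb D$ be a compact set with smooth boundary, and let $W$ be a compact subset of its interior. There is a constant $\gamma$ with the following property. If $\varphi$ is holomorphic near $\overline{\mathbb D}\setminus\operatorname{int}V$ and $f\in\mathcal O$, then $T(f)T(\varphi)=T(\tilde f)+N$ with $\tilde f\in\mathcal O$ and*

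$$
\|\tilde f\|_W+\|N\|+\|T(f)H(\varphi_-)\|\le\gamma\|\varphi\|_{\partial V}\|f\|_V .
$$

*Proof.* Let $\tilde f$ be the part of the Laurent series of $f\varphi$ with nonnegative powers, and put $N=T(f\varphi-\tilde f)$. Moving the contour from $\mathbb S^1$ to $\partial V$ gives, for $\zeta\in W$ and $m\ge0$,

$$
\tilde f(\zeta)=\frac1{2\pi i}\int_{\partial V}\frac{f\varphi}{z-\zeta}\,dz,\qquad (f\varphi)_{-m-1}=\frac1{2\pi i}\int_{\partial V}f\varphi\,z^m\,dz .
$$

The same formula for the coefficients of $\varphi$ gives

$$
T(f)H(\varphi_-)=\frac1{2\pi i}\int_{\partial V}f\varphi\,k_zk_z^T\,dz .
$$

The three bounds follow because $\max_V|z|<1$. ∎

**Lemma 2.4.** *The class $\mathcal Q$ is an algebra closed under adjoints.*

*Proof.* Only products need an argument. By (4), the correction of $AB$ is

$$
-H(a_-)H\big((b^*)_-\big)^*+T(a)E_b+\big(T(b^*)E_a^*\big)^*+E_aE_b .
$$

Choose a compact polar set $S$ that contains the singularities of $a$ and $b^*$ in $\mathbb D$ and such that $(S,S)$ carries $E_a$ and $E_b$. Apply Lemma 2.3 with neighbourhoods $W\subset V$ of $S$. It bounds the first term directly. For the second term, write

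$$
T(f)T(a)E_bT(g)^*=(T(\tilde f)+N)E_bT(g)^*
$$

and use the carrier of $E_b$. The third term is symmetric, and the fourth is immediate. ∎

### 2.3. The carrier of the correction

From now on $A,B,C\in\mathcal Q$. For the Sylvester equation we assume $\sigma(A)\cap\sigma(-B^*)=\emptyset$. For the other two equations we assume $\sigma(A)\subset\Omega$, where $\Omega$ is the open right half-plane (Lyapunov) or $\mathbb D$ (Stein). Each equation then has a unique bounded solution.

Following [15], put $x=-c/(a+b^*)$, with $B=A$ in the Lyapunov case. In the Stein case put $x=-c/(1-aa^*)$. By (4), the denominator does not vanish on $\mathbb S^1$. Its zeros can accumulate only at its singularities, so $T(x)\in\mathcal Q$. By Lemma 2.4, $E_x=X-T(x)$ solves the same equation with a right-hand side $\hat C\in\mathcal Q$ whose symbol is zero.

Let $R_A(\lambda)=(\lambda I-A)^{-1}$. For the Sylvester and Lyapunov equations, Rosenblum's formula [16] gives

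$$
E_x=\frac1{2\pi i}\int_\Gamma R_A(\lambda)\,\hat C\,R_B(-\bar\lambda)^*\,d\lambda . \tag{5}
$$

The cycle $\Gamma$ has winding number $1$ on $\sigma(A)$ and $0$ on $\sigma(-B^*)$. Since the integrand is $O(\lambda^{-2})$, the winding numbers may also be $0$ and $-1$. For the Stein equation,

$$
E_x=-\sum_{j\ge0}A^j\hat C(A^*)^j=-\frac1{2\pi}\int_{\mathbb S^1}R_A(\lambda)\,\hat C\,R_A(\lambda)^*\,|d\lambda| . \tag{6}
$$

Fix a compact polar set $S\subset\mathbb D$ that contains the singularities of $a$ and $b$ in $\mathbb D$, and such that $(S,S)$ carries $E_a$, $E_b$ and $\hat C$. For a compact set $\Gamma$ disjoint from $\sigma(A)$, define

$$
a^{-1}[\Gamma]=S\cup\{z\in\mathbb D\setminus S:\ a(z)\in\Gamma\}.
$$

By (4), this is a compact subset of $\mathbb D$.

**Lemma 2.5.** *Let $\Gamma$ and $\Gamma'$ be compact sets disjoint from $\sigma(A)$ and $\sigma(B)$, respectively. Then $R_A(\lambda)\hat CR_B(\mu)^*$ is carried by $(a^{-1}[\Gamma],b^{-1}[\Gamma'])$, with constants uniform in $\lambda\in\Gamma$ and $\mu\in\Gamma'$.*

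*Proof.* Take neighbourhoods $W\subset V$ of $a^{-1}[\Gamma]$ as in Lemma 2.3. That lemma applies to $\varphi=1/(\lambda-a)$, uniformly in $\lambda\in\Gamma$. By (4),

$$
T(\varphi)(\lambda I-A)=I+H(\varphi_-)H(a_+)-T(\varphi)E_a .
$$

Multiplying on the right by $R=R_A(\lambda)$, we obtain

$$
R=T(\varphi)(I+E_aR)-H(\varphi_-)H(a_+)R .
$$

Therefore $T(f)R=T(\tilde f)+N_1$, where

$$
N_1=N(I+E_aR)+T(\tilde f)E_aR-T(f)H(\varphi_-)H(a_+)R .
$$

Since $\|T(\tilde f)E_a\|\le\gamma\|\tilde f\|_W$, we have $\|\tilde f\|_W+\|N_1\|\le\gamma\|f\|_V$. In the same way $T(g)R_B(\mu)=T(\tilde g)+N_2$, with the corresponding bounds.

The operator to be estimated is $(T(\tilde f)+N_1)\hat C(T(\tilde g)+N_2)^*$. Each of its four terms has norm at most $\gamma\|f\|_V\|g\|_{V'}$, because $(S,S)$ carries $\hat C$. ∎

The right-hand side thus enters the carrier only through the polar set $S$, which has no effect on capacity.

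## 3. Singular values of the correction

The argument is organized as follows.

- Section 3.1 turns carriers into upper bounds.
- Section 3.2 proves a lower bound for one explicit right-hand side.
- Section 3.3 combines the two and passes to generic right-hand sides.
- Section 3.4 evaluates the rate for positive banded symbols.

### 3.1. Upper bounds

**Lemma 3.1.** *Let $M$ be carried by $(K,K')$. Then:*

1. $\limsup s_n(M)^{1/n}\le e^{-1/\operatorname{cap}K}$;
2. *if $M\succeq0$ and $K=K'$, then $\limsup s_n(M)^{1/n}\le e^{-2/\operatorname{cap}K}$;*
3. $\limsup\big(s_1(M)\cdots s_n(M)\big)^{2/n^2}\le e^{-1/\operatorname{cap}K-1/\operatorname{cap}K'}$.

*Proof.* By continuity of capacity, it suffices to prove the bounds with compact neighbourhoods $V,V'$ in place of $K,K'$. Let $\theta$ have its zeros at $n$ Fekete points of $V$. The range of the isometry $T(\theta)^*$ has codimension $n$, so

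$$
s_{n+1}(M)\le\|T(\theta)M\|\le\gamma\|\theta\|_V .
$$

In case 2, the min-max principle gives $s_{n+1}(M)\le\|T(\theta)MT(\theta)^*\|\le\gamma\|\theta\|_V^2$. Items 1 and 2 now follow from Lemma 2.1.

For item 3, define $J_V:\ell^2\to L^2(V)$ by $(J_Vy)(z)=k_z^*y$, using area measure on $V$. For finitely supported $y$, the polynomial $f(z)=y^*k_z$ satisfies $y^*=e_0^TT(f)$. On a smaller neighbourhood of $K$, the mean value inequality gives $|f|\le\gamma\|J_Vy\|$. Hence

$$
|y^*Mw|\le\gamma\|J_Vy\|\,\|J_{V'}w\| ,
$$

and so $M=J_V^*FJ_{V'}$ for a bounded operator $F$.

The positive operator $J_V^*J_V=\int_Vk_zk_z^*$ is carried by $(V,V)$. By item 2, $\limsup s_n(J_V)^{1/n}\le e^{-1/\operatorname{cap}V}$, and likewise for $V'$. We conclude by Horn's inequality,

$$
\prod_{j\le n}s_j(M)\le\|F\|^n\prod_{j\le n}s_j(J_V)\,s_j(J_{V'}). \qquad ∎
$$

**Theorem 3.2.** *Let $A,B,C\in\mathcal Q$ with $\sigma(A)\cap\sigma(-B^*)=\emptyset$. The correction in the solution of the Sylvester equation satisfies*

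$$
\limsup_{n\to\infty}s_n(E_x)^{1/n}\le\exp\Big(-\frac1{\operatorname{cap}a^{-1}[\sigma(-B^*)]}\Big).
$$

*Proof.* By (5) and Lemma 2.5, $E_x$ is carried by $(a^{-1}[\Gamma],b^{-1}[-\bar\Gamma])$. Take $\Gamma$ in smaller and smaller neighbourhoods of $\sigma(-B^*)$, and apply Lemma 3.1(1). ∎

### 3.2. A lower bound

We now consider the Lyapunov and Stein equations. Define

$$
D_a=\{z\in\mathbb D\setminus S:\ a(z)\notin\overline\Omega\},\qquad K_a=\overline{D_a},\qquad\rho(a)=\exp\Big(-\frac2{\operatorname{cap}K_a}\Big).
$$

We set $\rho(a)=0$ if $D_a$ is empty. The compact set $K_a\subset\mathbb D$ does not depend on the choice of $S$. By the open mapping theorem, it contains every $z\in\mathbb D\setminus S$ with $a(z)\notin\Omega$.

**Lemma 3.3.** $\operatorname{cap}D_a=\operatorname{cap}K_a$.

*Proof.* Assume $D_a\ne\emptyset$, and let $V_j$ be a compact exhaustion of $D_a$. The functions $u_{V_j}$ increase to a superharmonic function $u$ that equals $1$ on $D_a$.

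By the local form of a holomorphic map, each point of $K_a\setminus S$ is an endpoint of an arc lying in $D_a$. An arc is not thin at its endpoints [14, Theorem 3.8.3]. Hence $u=1$ on $K_a\setminus S$, and therefore $\mu_{K_a}$-almost everywhere. By Fubini's theorem,

$$
1=\lim_j\int u_{V_j}\,d\mu_{K_a}=\lim_j\frac{\operatorname{cap}V_j}{\operatorname{cap}K_a}\int u_{K_a}\,d\mu_{V_j}\le\frac{\operatorname{cap}D_a}{\operatorname{cap}K_a}. \qquad ∎
$$

The explicit right-hand side that we use is

$$
C_0=H(a_-)H(a_-)^*+E_aE_a^* .
$$

It belongs to $\mathcal Q$ and has zero symbol. Let $-Y$ be the corresponding solution. Thus $Y=\int_0^\infty e^{-tA}C_0e^{-tA^*}dt$ in the Lyapunov case, and $Y=\sum_jA^jC_0(A^*)^j$ in the Stein case.

**Lemma 3.4.** *For each compact $V\subset D_a$ and each $\tau\in(0,1)$ there is a constant $\gamma$ such that*

$$
\max_{z\in V}|y^*k_z|\le\gamma\,(y^*Yy)^{(1-\tau)/2}\,\|y\|^\tau\qquad(y\in\ell^2). \tag{7}
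$$

*Consequently $\liminf s_n(Y)^{1/n}\ge\rho(a)$.*

*Proof.* Put $H=H(a_-)$ and $w(z)=(a(z)I-T(a))k_z$. This is a holomorphic $\ell^2$-valued function on $\mathbb D\setminus S$. Near $\mathbb S^1$, its $i$-th entry is $\sum_{m<-i}a_mz^{m+i}$. That is,

$$
w(z)=\sum_{j\ge0}z^{-j-1}He_j .
$$

The norms $\|He_j\|$ decay geometrically, so this series extends $w$ to $\mathbb C\setminus S$. It also shows that $|v^*w(z)|\le\|H^*v\|$ for $|z|=2$ and $v\in\ell^2$.

Let $W$ be a small compact neighbourhood of $S$ with smooth boundary. On $\partial W$ we have $|v^*w|\le\gamma_W\|v\|$, and we may take $\gamma_W\ge\|H\|$. Since $S$ is polar, $W$ can be chosen so that the harmonic measure of $\partial W$ in $\{|z|<2\}\setminus W$ is at most $\tau$ on $V$. The two-constants theorem gives

$$
|v^*w(z)|\le\gamma\|H^*v\|^{1-\tau}\|v\|^\tau\qquad(z\in V).
$$

Now fix $z\in V$, and put $\lambda=a(z)$ and $v=R_A(\lambda)^*y$. From $(\lambda I-A)k_z=w(z)-E_ak_z$ we obtain

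$$
|y^*k_z|\le|v^*w(z)|+\|E_a^*v\|\,\|k_z\|\le\gamma\,(v^*C_0v)^{(1-\tau)/2}\|y\|^\tau .
$$

In the Lyapunov case $R_A(\lambda)=-\int_0^\infty e^{t\lambda}e^{-tA}dt$, and in the Stein case $R_A(\lambda)=\sum_j\lambda^{-j-1}A^j$. The Cauchy–Schwarz inequality gives, respectively,

$$
v^*C_0v\le\frac{y^*Yy}{2|\operatorname{Re}\lambda|},\qquad v^*C_0v\le\frac{y^*Yy}{|\lambda|^2-1}.
$$

The denominators are bounded below on $V$, which proves (7).

For the last claim we may assume $D_a\neq\emptyset$ and $\operatorname{cap}V>0$. Let $\zeta_0,\dots,\zeta_n$ be Fekete points of $V$, and let $\theta_j$ be the Blaschke product that vanishes at all of them except $\zeta_j$. By the extremality of these points and Lemma 2.1,

$$
|\theta_j(\zeta_j)|=\|\theta_j\|_V\ge e^{-n/\operatorname{cap}V}.
$$

The vectors $y$ for which $y^*k_z=\sum_j\xi_j\theta_j(z)$ for some scalars $\xi_j$ form a space of dimension $n+1$. On this space,

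$$
\|y\|\le\sum_j|\xi_j|\le(n+1)\,e^{n/\operatorname{cap}V}\max_{z\in V}|y^*k_z| .
$$

By (7) and the min-max principle,

$$
\liminf s_n(Y)^{1/n}\ge\exp\Big(-\frac2{(1-\tau)\operatorname{cap}V}\Big).
$$

Let $\tau\to0$, let $V$ exhaust $D_a$, and apply Lemma 3.3. ∎

### 3.3. The exact rate

We call $C_1\in\mathcal Q$ *dominant* if it has zero symbol and $C_1\succeq\eta C_0$ for some $\eta>0$. The matrix $C_0$ is always dominant. If $T(a)$ has at most $m$ subdiagonals and $E_a$ is supported in its first $m$ rows, then $I_m\oplus0$ is dominant too.

**Theorem 3.5.** *Consider the Lyapunov or Stein equation in (1), with $A,C\in\mathcal Q$ and $\sigma(A)\subset\Omega$.*

1. *For every $C$, we have $\limsup\big(s_1(E_x)\cdots s_n(E_x)\big)^{2/n^2}\le\rho(a)$.*
2. *If $C$ is dominant, then $\lim s_n(E_x)^{1/n}=\rho(a)$.*
3. *Let $C$ be arbitrary and $C_1$ dominant, and let $E(t)$ be the correction for the right-hand side $C+tC_1$. Then $\lim s_n(E(t))^{1/n}=\rho(a)$ for all $t\in\mathbb C$ outside a set of Hausdorff dimension zero.*

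*Proof.* We first show that $E_x$ is carried by $(K,K)$, where $K=K_a\cup S$. In the Stein case this follows from (6) and Lemma 2.5.

In the Lyapunov case, let $\Gamma$ in (5) be the boundary of the half-disc $\{|\lambda|<L,\ \operatorname{Re}\lambda>0\}$. On $\overline{\mathbb D}$, the function $a$ is bounded outside any neighbourhood of $K$. For large $L$, that neighbourhood therefore contains $a^{-1}[\Gamma]$ and $a^{-1}[-\bar\Gamma]$ in its interior, and Lemma 2.5 applies.

Since $\operatorname{cap}K=\operatorname{cap}K_a$, item 1 follows from Lemma 3.1(3). In item 2 we have $-E_x\succeq\eta Y$, so Lemmas 3.1(2) and 3.4 give the limit.

For item 3 write $\rho=\rho(a)$. If $\rho=0$, the claim follows from item 1, so assume $\rho>0$. We have $E(t)=E(0)-tY_1$, where $Y_1\succeq0$ and $s_n(Y_1)^{1/n}\to\rho$ by item 2. Let the columns of $Q_n$ be orthonormal eigenvectors for the $n$ largest eigenvalues of $Y_1$. Then, for some $t_{n,j}\in\mathbb C$,

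$$
\prod_{j\le n}s_j(E(t))\ge\big|\det\big(Q_n^*E(t)Q_n\big)\big|=\prod_{j\le n}s_j(Y_1)\prod_{j\le n}|t-t_{n,j}| .
$$

Let $\mathcal N$ be the set of $t$ such that $\min_j|t-t_{n,j}|<e^{-\sqrt n}$ for infinitely many $n$. It has Hausdorff dimension zero, because $\sum_nne^{-h\sqrt n}<\infty$ for every $h>0$.

For $t\notin\mathcal N$, the last product above is eventually at least $e^{-n^{3/2}}$. Together with item 1, this gives

$$
L_n:=\sum_{j\le n}\log s_j(E(t))=\frac{n^2}2\log\rho+o(n^2).
$$

Fix $h\in(0,1)$ and put $m=\lfloor hn\rfloor$. The singular values are nonincreasing, so

$$
L_{n+m}-L_n\le m\log s_n(E(t))\le L_n-L_{n-m}.
$$

Hence every limit point of $n^{-1}\log s_n(E(t))$ lies between $(1+h/2)\log\rho$ and $(1-h/2)\log\rho$. Letting $h\to0$ completes the proof. ∎

By Fubini's theorem, the limit is $\rho(a)$ for almost every $C$ in any finite-dimensional real or complex subspace of $\mathcal Q$ that contains a dominant matrix. Some exceptions are unavoidable when $\rho(a)>0$, since every finitely supported matrix is the solution for some $C\in\mathcal Q$.

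**Remark 3.6.** The same rate governs best rank-$n$ approximation in the operator norm of $\ell^p$, for every $1\le p\le\infty$. Indeed, the entries of $E_x$ decay geometrically, so truncation to the leading $n^2\times n^2$ block causes an error that is superexponentially small in $n$. On that block, the $p$-norm and the $2$-norm differ by a factor of at most $n$.

### 3.4. Positive banded symbols

In this section $\Omega$ is the right half-plane, and $a=\sum_{|j|\le d}a_jz^j$ is positive on $\mathbb S^1$, with $d\ge1$ and $a_d\ne0$. Put

$$
\Lambda=\operatorname{Var}(\log a)=\int_{\mathbb S^1}\Big|\frac{a'}a\Big|\,|dz| .
$$

For $0<h\le\pi$, let $K^h$ consist of $0$, the zeros of $a$ in $\mathbb D$, and the points of $\mathbb D$ where $|\operatorname{Arg}a|\ge h$. In particular $K^{\pi/2}=K_a$.

The next proof combines the length–area method with an estimate for parallel sets in the manner of Fiala [7]. For background on flat metrics, see [18].

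**Lemma 3.7.** *For $0<h\le\pi$,*

$$
\frac\Lambda{2\pi h}\le\operatorname{cap}K^h\le\frac\Lambda{2\pi h}+\frac d2 .
$$

*Proof.* Remove $0$ and the zeros of $a$ from $\overline{\mathbb D}$, and equip the rest with the metric $|a'/a|\,|dz|$. This metric is complete. Away from the critical points of $a$, it is Euclidean in the local coordinate $\log a$. The circle $\mathbb S^1$ is horizontal and has length $\Lambda$. Dirichlet integrals are unchanged, by conformal invariance.

*Lower bound.* From all but finitely many points of $\mathbb S^1$, the inward vertical segment of length $h$ avoids the critical points. Along it, $|\operatorname{Arg}a|$ equals the distance travelled, so it stays in $\mathbb D$ and ends in $K^h$.

These segments have disjoint interiors, because the starting point is recovered by moving vertically in the direction in which $|\operatorname{Arg}a|$ decreases. A smooth competitor $u$ in Lemma 2.1(2) increases by at least $1$ along each segment. The Cauchy–Schwarz inequality then gives $\int|\nabla u|^2\ge\Lambda/h$.

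*Upper bound.* Let $\Delta$ be the distance to $\mathbb S^1$ in this metric. Then $\Delta\ge|\operatorname{Arg}a|$, and $\Delta\to\infty$ at the removed points. Hence $u=\min(1,\Delta/h)$ is a competitor, and its Dirichlet integral is at most $h^{-2}\operatorname{Area}\{\Delta<h\}$.

Consider a shortest path from $\mathbb S^1$ to a noncritical point with $\Delta<h$. It is straight between critical points. If it contains no critical point, it is a vertical segment. Such segments cover an area of at most $h\Lambda$.

Otherwise, let $\zeta$ be the last critical point on the path, and let $m_\zeta$ be its order as a zero of $a'$. There are two cases.

- If $\zeta\in\mathbb D$, the total angle at $\zeta$ is $2\pi(m_\zeta+1)$. Fix one shortest path from $\mathbb S^1$ to $\zeta$. Following it and then the final segment is again a shortest path. The final segment therefore makes an angle of at least $\pi$ with it on both sides, which leaves an angle $2\pi m_\zeta$ of possible directions.
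- If $\zeta\in\mathbb S^1$, the total angle is $\pi(m_\zeta+1)$. The final segment makes an angle of at least $\pi/2$ with both boundary arcs, which leaves an angle $\pi m_\zeta$.

The function $a'$ has $2d$ zeros in $\mathbb C\setminus\{0\}$, placed symmetrically with respect to $\mathbb S^1$. The available angles therefore sum to at most $2\pi d$. Segments of length at most $h$ that issue from a point within an angle $\phi$ cover an area of at most $\phi h^2/2$. Hence

$$
\operatorname{Area}\{\Delta<h\}\le h\Lambda+\pi dh^2,
$$

and the upper bound follows. ∎

Let $\operatorname{rank}_\varepsilon M$ be the number of singular values of $M$ that exceed $\varepsilon$.

**Theorem 3.8.** *Let $A\in\mathcal Q$ have a positive banded symbol as above.*

1. *For the Lyapunov equation with $\sigma(A)\subset\Omega$, and a right-hand side that is dominant or generic in the sense of Theorem 3.5(3),*
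$$
\frac\Lambda{2\pi^2}\le\lim_{\varepsilon\to0}\frac{\operatorname{rank}_\varepsilon E_x}{\log(1/\varepsilon)}\le\frac\Lambda{2\pi^2}+\frac d4 .
$$
2. *For the Sylvester equation with Hermitian positive definite $A,B\in\mathcal Q$, and every $C\in\mathcal Q$,*
$$
\limsup_{\varepsilon\to0}\frac{\operatorname{rank}_\varepsilon E_x}{\log(1/\varepsilon)}\le\frac\Lambda{2\pi^2}+\frac d2 .
$$

*Proof.* By Theorem 3.5, the limit in item 1 equals $\frac12\operatorname{cap}K^{\pi/2}$. In item 2 we have $a^{-1}[\sigma(-B^*)]\subseteq K^\pi\cup S$, so Theorem 3.2 bounds the upper limit by $\operatorname{cap}K^\pi$. Now apply Lemma 3.7. ∎

Write $a(\mathbb S^1)=[\alpha,\beta]$ and $\kappa=\beta/\alpha$. If $a$ has a single local minimum on $\mathbb S^1$, then $\Lambda=2\log\kappa$. For $A=B=T(a)$, item 2 then replaces the coefficient $r\log(4\kappa)/\pi^2$ obtained from (3) by $\log\kappa/\pi^2+d/2$.

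For $A=T(a)$ and $C=I_d\oplus0$, the bound (3) gives the rate $Z^{1/d}$. This is sharp only in a trivial case.

**Corollary 3.9.** *We have $\rho(a)\le Z^{1/d}$, with equality if and only if $a(z)=\bar a_dz^{-d}+a_0+a_dz^d$.*

*Proof.* Let $v$ be the continuous function on the Riemann sphere that is $0$ on $[\alpha,\beta]$, is $1$ on the closed left half-plane, and is harmonic elsewhere. Put $I(v)=\frac1{2\pi}\int|\nabla v|^2$. By symmetry, the condenser with plates $\pm[\alpha,\beta]$ has capacity $I(v)/2$. Gonchar's theorem [9] states that $Z$ is the exponential of minus the reciprocal of this capacity, so $Z=e^{-2/I(v)}$.

By the argument principle, $a$ takes each value outside $[\alpha,\beta]$ exactly $d$ times in $\mathbb D$. Using $v\circ a$ in Lemma 2.1(2) gives $\operatorname{cap}K_a\le d\,I(v)$, which is the inequality.

Equality forces $v\circ a=u_{K_a}>0$, so that $a$ omits $[\alpha,\beta]$ in $\mathbb D$. Compose $a$ with the inverse Joukowski map from the complement of $[\alpha,\beta]$ onto $\mathbb D$. The result is a proper self-map of $\mathbb D$ that vanishes only at $0$, with order $d$. It is therefore a rotation of $z^d$, which gives the stated form of $a$.

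Conversely, for such a symbol $v\circ a$ is harmonic in $\mathbb D\setminus K_a$, and equality holds. ∎

## 4. Rational Krylov spaces

### 4.1. Spaces generated by the shift

For distinct points $\zeta_1,\dots,\zeta_n\in\mathbb D$ with Blaschke product $\theta$,

$$
\ker T(\theta)=\operatorname{span}\{k_{\zeta_j}\},\qquad k_\zeta=\big(I-\zeta T(z^{-1})\big)^{-1}e_0 .
$$

This is a rational Krylov space of the shift, and building it requires no linear solves with $A$. An orthonormal basis is given by the Taylor coefficients of the Takenaka–Malmquist functions

$$
\frac{\sqrt{1-|\zeta_j|^2}}{1-\zeta_jz}\prod_{i<j}\frac{z-\bar\zeta_i}{1-\zeta_iz},\qquad j=1,\dots,n. \tag{8}
$$

Let $V$ and $V'$ be compact neighbourhoods in $\mathbb D$ of $a^{-1}[\sigma(-B^*)]$ and $b^{-1}[\sigma(-A^*)]$. Let $P_n$ and $P_n'$ be the orthogonal projections onto the spaces built from $n$ Fekete points of $V$ and $V'$. The Galerkin approximation $E_n=P_nE_nP_n'$ is defined by

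$$
P_n\big(AE_n+E_nB^*+\hat C\big)P_n'=0 .
$$

**Theorem 4.1.** *Let $A,B,C\in\mathcal Q$, with $A+A^*\succeq\eta I$ and $B+B^*\succeq\eta I$ for some $\eta>0$. Then $E_n$ is well defined, and for every $1\le p\le\infty$,*

$$
\limsup_{n\to\infty}\|E_x-E_n\|_p^{1/n}\le\exp\Big(-\frac1{\max(\operatorname{cap}V,\operatorname{cap}V')}\Big).
$$

*Proof.* The map $E\mapsto AE+EB^*$ is bounded and coercive in the Frobenius norm. Let $\theta$ and $\vartheta$ be the Blaschke products of the two spaces. By Céa's lemma, $E_n$ exists and

$$
\|E_x-E_n\|_F\le\gamma\|E_x-P_nE_xP_n'\|_F\le\gamma\big(\|T(\theta)E_x\|_F+\|E_xT(\vartheta)^*\|_F\big).
$$

Choose $\Gamma$ in (5) so close to $\sigma(-B^*)$ that $a^{-1}[\Gamma]\subset\operatorname{int}V$. Lemma 2.5, with $f=z^i\theta$ and $g=z^j$, gives

$$
|(T(\theta)E_x)_{ij}|\le\gamma r^{i+j}\|\theta\|_V\qquad\text{for some } r<1.
$$

The other term is treated in the same way, with $\Gamma$ close to $\sigma(A)$. Lemma 2.1(3) now gives the claim in the Frobenius norm.

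The functions (8) are bounded by $\gamma^n$ on a fixed circle of radius greater than one. Hence $|(E_x-E_n)_{ij}|\le\gamma^nr^{i+j}$ for some $r<1$. The moduli of the entries outside the leading $n^2\times n^2$ block thus have a superexponentially small sum. Those inside the block sum to at most $n^2\|E_x-E_n\|_F$. The sum of all the moduli bounds every $p$-norm. ∎

For Hermitian positive definite $A=B$ with a banded symbol, we may take $V=V'$ with capacity arbitrarily close to $\operatorname{cap}K^\pi$ or smaller. By Lemma 3.7 and Theorem 3.8, the dimension needed as $\varepsilon\to0$ then exceeds the generic $\varepsilon$-rank by a factor of at most $1+\pi^2d/\Lambda$, up to an arbitrarily small loss.

### 4.2. Spaces generated by the coefficient

For $C=UU^*$, the methods of [15], like those analysed in [2, 5], produce approximations with range in

$$
q(A)^{-1}\operatorname{span}(U,AU,\dots,A^{k-1}U),\qquad\deg q\le k. \tag{9}
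$$

Let $\psi$ be a Laurent polynomial of degree $d$ that is nonnegative on $\mathbb S^1$, and whose only zero there is a double zero at $1$. High-order central differences for $-d^2/dx^2$ have symbols of this kind. For $\delta>0$ put

$$
a=\psi+\delta,\qquad A=T(a),\qquad U=[e_0,\dots,e_{d-1}].
$$

Then $UU^*$ is dominant, and the space (9) has dimension $dk$.

**Theorem 4.2.** *Let $X$ solve $AX+XA+UU^*=0$. For every $\eta>0$, the following holds for all sufficiently small $\delta$. If each $X_k$ has its range in a space (9), with arbitrary poles outside $\sigma(A)$, then*

$$
\liminf_{k\to\infty}\|X-X_k\|^{1/k}\ge\rho(a)^{1+\eta}.
$$

*Proof.* The span in (9) is the kernel of $T(z^{dk})$. Repeated use of $T(f)T(a)=T(fa)$ gives

$$
T(z^{dk})\,q(A)=T\big(z^{dk}q(a)\big).
$$

The polynomial $z^{dk}q(a)$ has $dk$ zeros in $\mathbb D$ and none on $\mathbb S^1$. Let $\theta$ be the Blaschke product with these zeros. Then $T(\theta)X_k=0$.

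The unit vector $y=T(\theta)^*e_0$ satisfies $y^*X_k=0$ and $y^*k_z=\theta(z)$. Since $-X$ dominates a positive multiple of $Y$, inequality (7) gives

$$
\|\theta\|_V\le\gamma\,\|X-X_k\|^{(1-\tau)/2} \tag{10}
$$

for every compact $V\subset D_a$, with $\gamma$ independent of $k$.

Near $1$, the function $\psi$ is the square of a conformal map that is real on $\mathbb S^1$. It is therefore injective on $\mathcal U\cap\mathbb D$, for a small disc $\mathcal U$ centred at $1$. Consequently at most $k$ zeros of $\theta$ lie in $\mathcal U$.

Let $B_r=\{|z-1|<r\}\subset\mathcal U$, and take $V\subset D_a\cap B_r$ of positive capacity. Outside $B_r$, the maximum principle bounds $u_V$ by the harmonic measure of $\partial B_r\cap\mathbb D$ in $\mathbb D\setminus \overline{B_r}$. Hence $u_V\le\omega_r$ outside $\mathcal U$, where $\omega_r$ does not depend on $V$ or $\delta$, and $\omega_r\to0$ as $r\to0$. By Lemma 2.1(3),

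$$
\log\|\theta\|_V\ge-\frac{k(1+d\omega_r)}{\operatorname{cap}V}.
$$

Insert this in (10), let $\tau\to0$, and let $V$ exhaust $D_a\cap B_r$. We obtain

$$
\liminf_{k\to\infty}\|X-X_k\|^{1/k}\ge\exp\Big(-\frac{2(1+d\omega_r)}{\operatorname{cap}(D_a\cap B_r)}\Big).
$$

The set $D_a\setminus B_r$ lies in a compact subset of $\mathbb D$ that does not depend on $\delta$. On the other hand, Lemma 3.7 shows that $\operatorname{cap}K_a\to\infty$ as $\delta\to0$. By subadditivity and Lemma 3.3, $\operatorname{cap}(D_a\cap B_r)/\operatorname{cap}K_a\to1$. It remains to choose first $r$ and then $\delta$ small. ∎

By Theorem 3.5, the best error at rank $dk$ is $\rho(a)^{dk+o(k)}$. Thus, if $\varepsilon\to0$ and then $\delta\to0$, the spaces (9) must have at least $d$ times the optimal dimension, before any recompression. In the same limit $\Lambda\to\infty$, so the corresponding ratio for the spaces of Section 4.1 tends to one.

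## 5. Examples

### 5.1. A case with explicit singular values

Let $A=T(\alpha-z^{-1})$ with $\alpha>1$, and let $C=e_0e_0^T$. Then $K_a$ is the disc with diameter $[0,1/\alpha]$. Its pseudo-hyperbolic radius is $\xi=\alpha-\sqrt{\alpha^2-1}$, so $\rho(a)=\xi^2$.

This can be checked directly. The matrix $-X$ has generating function $1/(2\alpha-z-w)$, and it acts on power series as

$$
f\mapsto\phi\cdot(f\circ\phi),\qquad \phi(z)=\frac1{2\alpha-z}.
$$

The fixed point of $\phi$ in $\mathbb D$ is $\xi$. The eigenvalues of $-X$ are therefore $\phi(\xi)\phi'(\xi)^n=\xi^{2n+1}$, in agreement with Theorem 3.5.

### 5.2. The heat equation on a quadrant

The first time step of the PDE example in [15] is a Lyapunov equation with a tridiagonal positive definite Toeplitz coefficient. Its right-hand side is a Gaussian Toeplitz matrix plus a Gaussian Hankel matrix of infinite rank. These data belong to $\mathcal Q$.

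Here $a$ maps $\mathbb D$ conformally onto the complement of $[\alpha,\beta]$ in the sphere. By conformal invariance, Theorem 3.2 gives $\limsup s_n(E_x)^{1/n}\le Z$. This is the rate that (3) provides for a right-hand side of rank one.

### 5.3. Convection and transposition

Let $a(z)=\alpha-\mu z^{-1}-\nu z$, with $\mu>\nu>0$ and $\alpha>\mu+\nu$. Take $A=T(a)$ and $C=e_0e_0^T$, and put $r=\nu/\mu$. The transpose $A^T$ has symbol $\tilde a(z)=a(z/r)$, and $C$ is dominant for both matrices.

By the minimum principle, $\operatorname{Re}a>0$ for $1\le|z|\le1/r$. Hence $K_{\tilde a}=rK_a$. Grötzsch's inequality $1/\operatorname{cap}(rK)\ge1/\operatorname{cap}K+\log(1/r)$ gives

$$
0<\rho(\tilde a)\le(\nu/\mu)^2\rho(a).
$$

Yet $A$ and $A^T$ have the same spectrum, pseudospectra and numerical range, and $\|f(A)\|=\|f(A^T)\|$ for every $f$ holomorphic near the spectrum. No estimate built only from these quantities and the rank of $C$ can give the exact rate for both equations.

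## 6. Conclusions

For stable Lyapunov and Stein equations with data in $\mathcal Q$, the generic decay rate of the compact correction is given by the Green capacity of a set defined by the symbol. For positive banded symbols, this replaces the product of the rank of the right-hand side and $\log\kappa$ by half the variation of $\log a$, plus a term of order $d$. It also identifies problems on which projection spaces are better generated by the shift than by the coefficient.

All the rates are asymptotic, and we have not tested the method of Section 4.1 numerically. Two questions remain open. For the Sylvester equation we have only upper bounds, and the exact rate is unknown. For exceptional right-hand sides, Theorem 3.5 bounds only the products of singular values by $\rho(a)$, and we do not know whether $\limsup s_n(E_x)^{1/n}\le\rho(a)$ always holds.
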